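# DIFFERENT STEP SIZES CAN MAKE THE METHOD OF KOJIMA *et al.* LOGARITHMIC IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *In the primal-dual method of Kojima, Mizuno and Yoshise, different primal and dual step sizes were known to improve the guaranteed potential reduction by a constant factor. We show that they can lower the number of iterations from a power of $n$ to $O(\ln n)$. First, take any linear program with $n$ variables and a well-centered start, and let $K$ bound the coherence of its scaled constraint matrix. With potential parameter $\nu=n$, a primal step $\ln 6n$ times as long as the dual step reaches relative duality gap $\varepsilon$ in $(K/\varepsilon)^{O(1)}\ln n$ iterations. Second, there are problems with two equations and bounded $K$ on which equal steps need $\Omega(\sqrt n)$ iterations to divide the gap by six. This holds for arbitrary centering parameters in $[0,1]$ and step sizes in $[0,2]$, provided that no step multiplies both members of a complementary pair by more than a constant. Third, without this proviso, there are centrally started problems on which equal steps need $\Omega(n^{1/3})$ iterations, while the usual ratio test with different step sizes and $\nu\ge 400n$ needs $O(\ln n+\ln(1/\varepsilon))$.*

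**Keywords:** Interior point method, linear programming, potential reduction, step size, lower bound.

## 1. INTRODUCTION

In [6], Kojima, Mizuno and Yoshise introduced a primal-dual method that lowers a potential function by a constant in each iteration. Roos and Vial [12] studied it for linear programming, where the primal and dual step sizes can be chosen independently, as is done in practice [8]. They proved a reduction of 0.267 for equal step sizes, and a somewhat larger one for different step sizes. (They state 0.345. Their Lemma 7 fails at the point $(r,0)$, and the argument then gives $1-\ln 2\approx0.307$. Neither value is used here.) This leaves open whether the second step size can be worth more than a constant factor.

In this paper we show that it can. We consider the problems

$$(P)\quad \min\,(c^Tx : Ax=b,\ x\ge0),\qquad\qquad (D)\quad \max\,(b^Ty : A^Ty+s=c,\ s\ge0),$$

where $A$ has $n$ columns and full row rank, and the potential function

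$$f(x,s)=(n+\nu)\ln x^Ts-\sum_{i=1}^n\ln x_is_i .$$

We keep the classical search direction throughout.

Theorem 1 applies to every linear program with a well-centered start. With $\nu=n$, and a primal step $\ln 6n$ times the dual step, each iteration lowers $f$ by $\Omega(n/\ln n)$ until the relative gap is $\varepsilon$. The hidden constant depends polynomially on $\varepsilon$ and on the coherence $K$ of the starting point, defined in Section 3. For fixed $K$ and $\varepsilon$ the method thus needs $O(\ln n)$ iterations.

Theorem 2 shows that equal steps can need order $\sqrt n$ iterations in the same class of problems. It assumes a growth restriction which is met by the equal steps of [12], by the usual path-following methods, and by the steps of Theorem 1.

Theorem 3 drops this restriction. On a second family, equal steps of size at most two need $\Omega(n^{1/3})$ iterations, even if the centering parameters are chosen with full knowledge of the problem. With different step sizes, the ratio test (for $\nu\ge400n$) and a plane search on $f$ (for $\nu\ge1500n^2$) both need $O(\ln n+\ln(1/\varepsilon))$. For off-center starts and larger polynomial $\nu$, the lower bound rises to $n/6$.

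None of this improves the $O(\sqrt nL)$ bound for general linear programs.

Large steps with different step sizes were analyzed in [5], with polynomial bounds in $n$. Lee and Sidford [7] obtain $\widetilde O(\sqrt{\operatorname{rank}A}\,\ln(1/\varepsilon))$ iterations. That bound is stronger than Theorem 1, but it requires a reweighted barrier. Lower bounds were given by Todd and Ye [14] for long-step primal-dual methods, by Bertsimas and Luo [3] for potential reduction methods, and in [4, 10] for path-following methods. We know of no earlier proof that different step sizes change the order of the iteration count on feasible problems.

Several ingredients are borrowed. Lemma 3 is a multiplicative weights argument [2], and the primal iteration with $s$ frozen is close to the Physarum dynamics of [13]. Polygons as hard examples go back to Powell [11], and repeated constraints are used as in [4]. Counting segments in a thin tube is the approach of [1].

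**Notation.** We write $e$ for the vector of ones, and $X$, $S$ for the diagonal matrices of $x$, $s$. An *interior pair* is a feasible pair with $x,s>0$. We put $w=Xs$ and $\mu=x^Ts/n$. The index $0$ refers to the starting pair, and the *relative gap* is $\mu/\mu_0$. The start is *central* if $w^0=\mu_0e$.

## 2. POTENTIAL FUNCTION AND SEARCH DIRECTIONS

Given a centering parameter $\sigma\in[0,1]$, put $\tau=\sigma\mu$. The search direction is defined by

$$A\Delta x=0,\qquad \Delta s\in\mathcal R(A^T),\qquad S\Delta x+X\Delta s=\tau e-w. \tag{1}$$

For $\sigma=n/(n+\nu)$ this is $\tau$ times the direction of [6, 12], and we call it the *direction with parameter $\nu$*. The next iterate is $(x+\alpha_x\Delta x,\ s+\alpha_s\Delta s)$, so step size one is the Newton step.

The relative displacements $u=X^{-1}\Delta x$ and $r=S^{-1}\Delta s$ satisfy

$$u_i+r_i=\frac{\tau}{w_i}-1,\qquad \sum_i w_iu_ir_i=0. \tag{2}$$

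The new gap is $x^Ts+\alpha_xs^T\Delta x+\alpha_sx^T\Delta s$. If $\alpha_x=\alpha_s=\alpha$, it equals $(1-\alpha(1-\sigma))x^Ts$.

We have $f=\nu\ln x^Ts+n\ln n+\sum_i\ln(\mu/w_i)$, and the last sum is nonnegative. Hence, if $w^0\ge\zeta\mu_0e$, every interior pair satisfies

$$\nu\ln(\mu/\mu_0)\le f(x,s)-f(x^0,s^0)+n\ln(1/\zeta). \tag{3}$$

Our lower bounds concern the following class of methods. Let $0<\zeta\le1$. An *equal-step run with centering bound $\zeta$* is a sequence of interior pairs. Each is obtained from the previous one by (1), with some $\sigma\in[0,1]$ and some $\alpha_x=\alpha_s=\alpha\ge0$ such that

$$\sigma\max(1,\alpha)\le2\zeta. \tag{4}$$

Both $\sigma$ and $\alpha$ may change arbitrarily between iterations. Along such a run $\mu$ never increases.

For $\zeta=1$, condition (4) admits every $\sigma\in[0,1]$ and every $\alpha\in[0,2]$. Positivity of the gap forces $\alpha(1-\sigma)<1$. So (4) also admits *every* feasible step $\alpha\ge0$ along a direction with parameter $\nu\ge n/(2\zeta)$, including an exact line search.

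Now take the direction with parameter $\nu$, and put $\omega_i=w_i/\tau$. The inequality $\ln(1+z)\le z$, applied to the gap, gives

$$\Delta f\le\Phi(\alpha_x)+\Psi(\alpha_s), \tag{5}$$

where

$$\Phi(\alpha)=\sum_i\big(\alpha\omega_iu_i-\ln(1+\alpha u_i)\big),\qquad \Psi(\alpha)=\sum_i\big(\alpha\omega_ir_i-\ln(1+\alpha r_i)\big).$$

LEMMA 1: *If $\alpha\ge0$ and $\alpha(1+r_i)<1$ for all $i$, then $x+\alpha\Delta x>0$ and $\Phi'(\alpha)\le0$.*

*Proof:* By (2), $1+\alpha u_i\ge1-\alpha(1+r_i)>0$. Also by (2), $\sum_i\omega_iu_i=\sum_i\omega_iu_i(1+r_i)$ and $\omega_i(1+r_i)=1-\omega_iu_i$. Therefore

$$\Phi'(\alpha)=\sum_iu_i\Big(1-\omega_iu_i-\frac1{1+\alpha u_i}\Big)=-\sum_i\omega_iu_i^2\,\frac{1-\alpha(1+r_i)}{1+\alpha u_i}\le0.\qquad\square$$

## 3. POTENTIAL REDUCTIONS WITH DIFFERENT STEP SIZES

In this section $\nu=n$, so that $\sum_i\omega_i=2n$. We put $R=1+\|r\|_\infty$.

LEMMA 2: *Let $0<\eta\le1/200$ and $0<\alpha_s\le\alpha_x\le\eta/R$. Then the new pair is interior, and*

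$$-\Delta f\ge\frac{\alpha_sn}3,\qquad -\Delta f\ge\frac{\alpha_s(n+\|r\|_1)}9 .$$

*Proof:* Write $\beta=\alpha_s$. Feasibility follows from Lemma 1 and $\beta\|r\|_\infty<1$. By (5) and Lemma 1, $\Delta f\le\Phi(\beta)+\Psi(\beta)$. Since $\sum_i\omega_i(u_i+r_i)=-n$, this reads

$$-\Delta f\ge\beta n+\sum_i\ln\big((1+\beta u_i)(1+\beta r_i)\big).$$

Let $q_i=\min(1/\omega_i,\,2R)$ and $Q=\sum_iq_i$. From (2) and $\beta R\le\eta$ we get

$$(1+\beta u_i)(1+\beta r_i)=1+\beta\Big(\frac1{\omega_i}-1\Big)+\beta^2r_i\Big(\frac1{\omega_i}-1-r_i\Big)\ge1+\beta\varphi_i,$$

where $\varphi_i=(1-\eta)q_i-1-\eta|r_i|$. As $\beta|\varphi_i|\le2\eta$, we have

$$\ln(1+\beta\varphi_i)\ge\beta\varphi_i-\beta^2\varphi_i^2\ge\beta\varphi_i-2\eta\beta\,(q_i+1+\eta|r_i|).$$

Summation gives

$$-\Delta f/\beta\ge(1-3\eta)Q-2\eta\,(n+\|r\|_1). \tag{6}$$

It remains to compare $n$ and $\|r\|_1$ with $Q$. Since $q_i\ge1/(\omega_i+\frac12)$, Jensen's inequality gives $Q\ge2n/5$. By (2),

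$$\sum_i\omega_ir_i^2=\sum_i(1-\omega_i)r_i\le\|r\|_1+\tfrac12\sum_i\omega_ir_i^2+n,$$

so $\sum_i\omega_ir_i^2\le2\|r\|_1+2n$.

We have both $|r_i|\le1/\omega_i+\omega_ir_i^2/4$ and $|r_i|\le2R$. Hence $|r_i|\le q_i+\omega_ir_i^2/4$. Summing, we obtain $\|r\|_1\le2Q+n$, and thus $n+\|r\|_1\le7Q$.

Now (6) gives $-\Delta f\ge(1-17\eta)\beta Q\ge\frac56\beta Q$, which implies both bounds. $\square$

So a step of order $1/R$ achieves a reduction of order $n$ whenever $r$ is spread over a constant fraction of the coordinates. We measure this at the start. The *coherence* of $s^0$ is the least $K$ such that

$$\|z\|_\infty\le\frac Kn\|z\|_1\qquad\text{for all } z\in\mathcal R\big((S^0)^{-1}A^T\big).$$

Always $1\le K\le n$. Suppose, for example, that the scaled columns $\hat a_i=a_i/s_i^0$ satisfy $\|\hat a_i\|_2\le1$ and $\frac1n\sum_i\hat a_i\hat a_i^T\succeq\kappa I$. Then $\|z\|_1\ge\|z\|_2^2/\|z\|_\infty$ shows that $K\le1/\kappa$. Thus $K$ stays bounded when a semi-infinite problem is discretized more and more finely, as long as these two estimates hold uniformly.

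The difficulty is that coherence is lost when a few slacks become very small. We prevent this by letting the primal iterate run ahead. Put

$$p=\ln6n,\qquad \alpha_x=\frac\eta R,\qquad \alpha_s=\frac{\alpha_x}p. \tag{7}$$

For $0<\varepsilon<1$ let $\Lambda=\ln(2/\varepsilon)$ and $\lambda=(\varepsilon/6)^3$.

LEMMA 3: *Let $w^0\ge\mu_0e/2$, and use (7) with $0<\eta\le1/200$. Let $(x,s)$ be an iterate with index at most $p/\eta^2$ and relative gap greater than $\varepsilon$. Then*

$$\sum_i\frac{s_i}{s_i^0}\le6n,\qquad\text{and}\qquad \frac{s_i}{s_i^0}\ge\lambda\quad\text{for all } i.$$

*Proof:* By Lemma 2 the potential decreases, so (3) gives $\mu\le2\mu_0$. Since $x-x^0$ is orthogonal to $s-s^0$,

$$x^Ts^0+s^Tx^0=n\mu+n\mu_0\le3n\mu_0 .$$

Together with $x_i^0s_i^0\ge\mu_0/2$, this shows that $\sum_is_i/s_i^0$ and $\sum_ix_i/x_i^0$ are both at most $6n$.

By (3), the total reduction of $f$ so far is less than $n\Lambda$. By Lemma 2, the dual step sizes taken so far therefore add up to less than $3\Lambda$.

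In a single iteration,

$$\ln(1+\alpha_xu_i)\ge\ln\big(1-\alpha_x(1+r_i)\big)\ge-\alpha_x-\alpha_xr_i-\eta^2,$$

$$p\ln(1+\alpha_sr_i)\ge\alpha_xr_i-\eta^2 .$$

The terms in $r_i$ cancel. Hence $\ln x_i+p\ln s_i$ decreases by at most $p\alpha_s+2\eta^2$. Summing over the iterations, and using $\ln(x_i/x_i^0)\le p$, we find

$$p\ln(s_i/s_i^0)\ge-p-3p\Lambda-2p .$$

Finally, $\exp(-3-3\Lambda)\ge\lambda$. $\square$

THEOREM 1: *Let $w^0\ge\mu_0e/2$, and let $s^0$ have coherence at most $K$. Use the direction with parameter $\nu=n$, and the step sizes (7) with $\eta=\lambda/(54K^2\Lambda)$. Then the relative gap is at most $\varepsilon$ within*

$$\lceil p/\eta^2\rceil=O\big(K^4\varepsilon^{-6}\ln^2(2/\varepsilon)\,\ln n\big)$$

*iterations. Until then, each iteration reduces $f$ by at least $\eta^2\Lambda\,n/\ln6n$.*

*Proof:* Note that $\eta\le1/200$. Consider an iterate as in Lemma 3. Put $\hat s_i=s_i/s_i^0$ and $z=(S^0)^{-1}\Delta s$, so that $r_i=z_i/\hat s_i$. The definition of $K$, the Cauchy–Schwarz inequality and Lemma 3 give

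$$\Big(\frac nK\|z\|_\infty\Big)^2\le\|z\|_1^2\le\Big(\sum_i\hat s_i|z_i|\Big)\Big(\sum_i\frac{|z_i|}{\hat s_i}\Big)\le6n\,\|z\|_\infty\|r\|_1 .$$

Since $\|r\|_\infty\le\|z\|_\infty/\lambda$, it follows that

$$R\le\frac{6K^2}{\lambda n}\,(n+\|r\|_1).$$

Lemma 2 now yields

$$-\Delta f\ge\frac{\eta\,(n+\|r\|_1)}{9pR}\ge\frac{\eta\lambda n}{54pK^2}=\frac{\eta^2\Lambda n}p .$$

After $\lceil p/\eta^2\rceil$ such iterations, $f$ has decreased by at least $n\Lambda$. By (3) the relative gap is then at most $\varepsilon$. $\square$

*Remark:* The proof of Lemma 3 explains the role of the two step sizes. Equal steps control the products $x_is_i$, as the logarithmic barrier does. Steps in the ratio $p$ control $x_is_i^p$, as a barrier $\sum_is_i^{1-p}$ would. For $p$ of order $\ln n$, a factor $n$ in a multiplier then costs only a constant factor in its slack. We have not tried to optimize the exponents of $K$ and $\varepsilon$.

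## 4. EQUAL STEP SIZES

We now show that Theorem 1 has no counterpart for equal steps of the same kind. Let $\Gamma\ge1$ be an integer. An equal-step run has *growth at most $\Gamma$* if every step satisfies

$$\min(\alpha u_i,\ \alpha r_i)\le\Gamma\qquad\text{for all } i.$$

In words, no step multiplies both $x_i$ and $s_i$ by more than $1+\Gamma$.

This holds with $\Gamma=1$ whenever $\alpha\|r\|_\infty\le1$, as in [12]. By (2) it also holds for every method with $\alpha\le1$ that stays in the wide neighborhood $w\ge\mu e/\Gamma$. The steps (7) satisfy $\alpha_s\|r\|_\infty\le1$ as well.

LEMMA 4: *Consider an equal-step run with centering bound $1$ and growth at most $\Gamma$, started at $w^0=e$. Then $w_i\le C:=2(1+\Gamma)$ for all $i$, at all iterates and on the segments joining them.*

*Proof:* A shortened step satisfies the same hypotheses, so it suffices to treat full steps. Put $v=\alpha u_i+\alpha r_i=\alpha(\tau/w_i-1)$. The step multiplies $w_i$ by $(1+\alpha u_i)(1+\alpha r_i)$, and both factors are positive.

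If $v\le0$, this product is at most $(1+v/2)^2\le1$.

If $v>0$, then $w_i<\tau$ and $\alpha^2u_ir_i\le\Gamma v$. The new value of $w_i$ is thus at most

$$w_i+(1+\Gamma)\alpha(\tau-w_i)\le\max\big(\tau,\ (1+\Gamma)\alpha\tau\big).$$

This is at most $C$, by (4) and $\mu\le1$. $\square$

Let $M=64C$, and let $J$ be a positive integer. We describe a problem with two dual variables by listing its slacks:

- $y_1$, repeated $MJ^2$ times;
- $y_2$, repeated $J^2$ times;
- $s_\theta=y_2-\theta(1-y_1)+\theta^2/2$, for $\theta=\frac14+\frac j{4J}$ and $j=0,\dots,J$.

Thus $n=(M+1)J^2+J+1\le(M+3)J^2$.

We start from $y^0=(1,1/M)$ and $x_i^0=1/s_i^0$, and we define $b=Ax^0$. The start is central, with $\mu_0=1$, and $s_\theta^0\ge1/32$. Problem $(D)$ minimizes $b_1'y_1+b_2'y_2$, where $b'=-b$ is given by

$$b_1'=MJ^2+\sum_\theta\frac\theta{s_\theta^0},\qquad b_2'=MJ^2+\sum_\theta\frac1{s_\theta^0}\le\frac54MJ^2 .$$

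THEOREM 2: *Fix $\Gamma$. The starting point of this problem has coherence at most $32(M+3)$, so different step sizes reach relative gap $1/6$ in $O(\ln n)$ iterations. Every equal-step run with centering bound $1$ and growth at most $\Gamma$ needs at least*

$$\frac J{12}\ge\frac1{12}\sqrt{\frac n{M+3}}$$

*iterations to do so.*

*Proof:* Let $z=(S^0)^{-1}A^Tv$ and $a=|v_1|+M|v_2|$. Then $\|z\|_\infty\le32a$ and $\|z\|_1\ge J^2a$. This bounds the coherence, and Theorem 1 gives the first assertion.

The point $(0,3/8)$ is dual feasible. The constraint with $\theta=1/2$ reads $y_2\ge3/8-y_1/2$. So if $y_1\ge1/2$, the gap is at least

$$y_1\Big(b_1'-\frac{b_2'}2\Big)\ge\frac3{16}MJ^2>\frac n6 .$$

Put $t=1-y_1$. The polygonal path of the run starts at $t=0$ and must reach $t>1/2$. It therefore crosses the strip $\frac14\le t\le\frac12$.

Consider a point of the path in this strip, and let $\delta=y_2-t^2/2$. Then

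$$s_\theta=\delta+(t-\theta)^2/2 .$$

Some $\theta$ lies within $1/(8J)$ of $t$, so $\delta>-1/(128J^2)$.

We claim that $\delta<1/J^2$. The constraint with $\theta=1/4$ gives $y_2\ge1/32$. By Lemma 4, the primal variables belonging to the slacks $y_2$ add up to at most $32CJ^2=MJ^2/2$. The second primal equation says that these variables and the $x_\theta$ add up to $b_2'\ge MJ^2$. Hence $\sum_\theta x_\theta\ge32CJ^2$, and Lemma 4 gives

$$\sum_\theta1/s_\theta\ge32J^2 .$$

On the other hand, if $\delta\ge1/J^2$, comparison of a unimodal sum with its integral gives

$$\sum_\theta\frac1{s_\theta}\le\frac1\delta+4J\int_{-\infty}^{\infty}\frac{d\theta}{\delta+\theta^2/2}=\frac1\delta+\frac{4\sqrt2\,\pi J}{\sqrt\delta}\le19J^2 .$$

This proves the claim.

Now take the part of one segment that lies in the strip, and let $t$ change by $\Delta t$ along it. The value of $\delta$ at its midpoint exceeds the mean of the values at its ends by $(\Delta t)^2/8$. The two bounds on $\delta$ give $|\Delta t|<3/J$. Crossing the strip thus takes at least $J/12$ segments. $\square$

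*Remark:* The order $\sqrt n$ is exact. The short-step method of [9] is an equal-step run with centering bound $1$ and growth at most $1$, and it divides the gap by six in $O(\sqrt n)$ iterations.

## 5. FURTHER SEPARATION

In this section we remove the growth restriction on the equal steps. We also compare them with standard rules for different steps, at every accuracy.

Let $B\ge3$ and $1\le k<80B^2$ be integers, and put

$$\delta=\frac1{4B},\qquad h=\frac{\delta^2}5=\frac1{80B^2},\qquad \zeta=(k+1)h\le1 .$$

The problem consists of $B$ independent blocks of $k+1$ variables each, so $n=B(k+1)$. In block $j$ the variables add up to one. One of them has cost $0$, and the other $k$ have cost $\gamma_j$, specified below.

We start with equal values for these $k$ variables. By the uniqueness of the solution of (1), they remain equal. A block is then described by two numbers: the variable $\xi$ of cost zero, and its slack $d$. We omit the index $j$ where possible, and write $\bar\xi=1-\xi$. The other slacks of the block equal $d+\gamma$, and its contribution to the gap is

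$$g=d+\gamma\bar\xi .$$

The starting point and the costs are

$$d_j^0=\frac34-(j-1)\delta,\qquad \xi_j^0=\frac h{d_j^0},\qquad \gamma_j=\frac{1-d_j^0}{1-\xi_j^0}.$$

Since $\xi_j^0\le2h\le\delta$, we have

$$\tfrac14+(j-1)\delta\le\gamma_j\le\tfrac14+j\delta\le\tfrac12 . \tag{8}$$

Initially $g=1$ in every block, so $\mu_0=1/(k+1)$. The products $w_i^0$ equal $h$ or $(1-h)/k$. Hence $w^0\ge he=\zeta\mu_0e$, and the start is central if $\zeta=1$.

We compute the direction within a block. Put

$$a=\gamma\xi,\qquad H=d+a,\qquad T=(k+1)\tau,\qquad G=g-T,\qquad E=\gamma\tau-ad .$$

Note that $d-a=g-\gamma$. The last equation of (1), for the variable $\xi$, gives $d\Delta a+a\Delta d=E$. Summed over the block, the same equation gives $\Delta d-\Delta a=\Delta g=-G$. Therefore

$$\Delta a=\frac{E+aG}H,\qquad \Delta d=\frac{E-dG}H. \tag{9}$$

LEMMA 5: *Every equal-step run with centering bound $\zeta$ needs at least $B/3$ iterations to reach relative gap $1/6$.*

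*Proof:* An equal step replaces $g$ by $g-\alpha G$. So all blocks keep a common value $g$, which is the relative gap, and $G=(1-\sigma)g\ge0$. By (4) and (8),

$$\gamma\tau\max(1,\alpha)\le h,\qquad\text{and hence}\qquad \alpha E\le h. \tag{10}$$

Fix a block, and put $D=g-\gamma$. Then $H\ge d\ge D$. We first show that $ad\le2h$ as long as $D\ge\delta$. Initially $ad=\gamma h$. One step replaces $ad$ by

$$(a+\alpha\Delta a)(d+\alpha\Delta d)=ad+\alpha E+\alpha^2\Delta a\Delta d .$$

Suppose that $E\le0$. Then $\Delta d\le0$. If also $\Delta a\le0$, neither factor on the left increases. If $\Delta a>0$, the last two terms on the right are nonpositive. In both cases $ad$ does not increase.

Suppose that $E>0$. Then $ad+\alpha E\le\gamma\tau\max(1,\alpha)\le h$. Moreover, by (9),

$$\Delta a\Delta d=\frac{E^2-EGD-adG^2}{H^2}\le\frac{E^2}{\delta^2}.$$

By (10), the new value of $ad$ is at most $h+h^2/\delta^2\le2h$.

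Now consider a step from an iterate with $D\ge\delta$. There $a\le2h/D$. The condition $d+\alpha\Delta d>0$, together with (9) and (10), gives

$$\alpha G<H+\frac{\alpha E}d\le D+2a+\frac hD\le D+\frac{5h}D\le D+\delta .$$

So $g$ cannot pass in one step from a value at least $\gamma_j+\delta$ to a value at most $\gamma_j-\delta$.

The run starts with $g=1\ge\gamma_j+\delta$ and ends with $g\le1/6\le\gamma_j-\delta$. For every $j$, some iterate thus has $|g-\gamma_j|<\delta$. By (8), one iterate can serve at most three indices $j$. $\square$

We turn to different step sizes. Call a block *finished* if $\bar\xi\le1/10$.

LEMMA 6: *Suppose that all iterations use $\sigma\le\zeta/400$ and $\alpha_x,\alpha_s\in[0,1]$, and keep the pair interior. Then every iterate has the following properties.*

(a) *In every block $\xi\ge h$ and $d\le1$. Moreover, $u_i\ge-61/60$ for all $i$.*

(b) *In an unfinished block, $\Delta\xi\ge\xi/75$.*

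(c) *A finished block remains finished. In it,*

$$\gamma\Delta\bar\xi\le T,\qquad -d/9\le d+\Delta d\le2T .$$

*Proof:* We use induction. Assume that $\xi\ge h$ and $d\le1$ in every block, as is true at the start. Then $g\le3/2$ and $H\le3/2$, so that $\tau\le h/250$ and $T\le1/250$.

From (9) we obtain

$$\Delta\xi=\frac{\tau\bar\xi+\xi(\gamma\bar\xi-k\tau)}H,\qquad z:=\bar\xi+\Delta\bar\xi=\frac{\bar\xi(d-\tau)+k\tau\xi}H,\qquad d+\Delta d=T-\gamma z .$$

Since $H\ge\gamma\xi$,

$$-\frac{\tau\bar\xi}\xi\le\gamma z\le\frac{\gamma\bar\xi d}H+T. \tag{11}$$

The left inequality gives $z\ge-\bar\xi/60$ and $d+\Delta d\le T+\tau\bar\xi/\xi<1$. In particular, $d\le1$ is preserved.

In an unfinished block, $\gamma\bar\xi-k\tau\ge\frac1{40}-\frac1{250}>\frac1{50}$. This proves (b).

In a finished block, $d/H\le1/1.225$ and $\bar\xi/\xi\le1/9$. The right inequality of (11) gives

$$z\le\frac{0.1}{1.225}+4T<\frac1{10},$$

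so the block remains finished. It also gives $\gamma\Delta\bar\xi\le T$ and $d+\Delta d\ge-d\bar\xi/\xi\ge-d/9$. The left inequality gives $d+\Delta d\le T+\tau/9\le2T$. This proves (c).

In both cases $\xi+\Delta\xi>0$, and $\xi\ge h$ is preserved. Together with $z\ge-\bar\xi/60$, this proves (a). $\square$

We consider two rules for the step sizes.

The *ratio test* with fraction $\rho$ takes $\alpha_x=\min(1,\rho\bar\alpha_x)$ and $\alpha_s=\min(1,\rho\bar\alpha_s)$. Here $\bar\alpha_x$ and $\bar\alpha_s$ are the step sizes at which the primal and dual boundaries are reached.

The *plane search* minimizes $f$ over those $(\alpha_x,\alpha_s)\in[0,1]^2$ that give an interior pair. If the square contains an optimal pair, the method stops there. Otherwise $f$ tends to infinity at the boundary of the feasible region, so the minimum is attained.

THEOREM 3: *On the above problem, every equal-step run with centering bound $\zeta$ needs at least $B/3$ iterations to reach relative gap $1/6$. This covers all nonnegative equal step sizes along any direction with parameter $\nu\ge n/(2\zeta)$. In contrast, any relative gap $\varepsilon\in(0,1)$ is reached in $O(\ln n+\ln(1/\varepsilon))$ iterations*

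(i) *by the ratio test with any fraction $\rho\in[\frac12,1)$, if $\nu\ge400n/\zeta$;*

(ii) *by the plane search, if $\nu\ge1500n^2/\zeta$.*

*The implied constant is absolute.*

*Proof:* The lower bound is Lemma 5. In cases (i) and (ii) we have $\sigma\le n/\nu\le\zeta/400$, so Lemma 6 applies.

We first show that $\alpha_x\ge0.49$ as long as some block is unfinished. For the ratio test this follows from Lemma 6(a).

For the plane search, $\mu\le3/(2(k+1))$ at every interior pair of the square. So the value $\tau^+=\sigma\mu$ at any such pair is at most $h/(1000n)$, and the same holds for the current $\tau$. By Lemma 6, an unfinished block contributes at most $-h/300$ to $c^T\Delta x$, and a finished block at most $T$. Hence

$$c^T\Delta x\le-\frac h{300}+n\tau\le-\frac{7h}{3000}.$$

Every $\alpha_x\le1/2$ is primal feasible by Lemma 6(a). For such $\alpha_x$ and any admissible $\alpha_s$,

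$$\frac{\partial f}{\partial\alpha_x}=\frac{c^T\Delta x}{\tau^+}-\sum_i\frac{u_i}{1+\alpha_xu_i}\le-\frac73n+\frac{122}{59}n<0 .$$

The minimizer therefore has $\alpha_x\ge1/2$.

By Lemma 6(b), each iteration multiplies $\xi$ by at least $1+0.49/75$ in every unfinished block. So all blocks are finished after $O(\ln(1/h))=O(\ln n)$ iterations. From then on $r_i\ge-10/9$ for all $i$, by Lemma 6(c).

(i) The relative gap at this moment is at most $3/2$. From now on, $m:=\min(\alpha_x,\alpha_s)\ge0.45$. In a block, put $\hat d=d+\Delta d$, so that $\gamma(\bar\xi+\Delta\bar\xi)=T-\hat d$. The new value of $g$ is

$$(1-\alpha_x)\gamma\bar\xi+(1-\alpha_s)d+mT+(\alpha_x-m)(T-\hat d)+(\alpha_s-m)\hat d .$$

By Lemma 6(c), this is at most $(1-m)g+d/9+2T$. We sum over the blocks and use $BT=\sigma x^Ts$. Each iteration then multiplies the gap by at most $0.55+1/9+2\sigma<3/4$.

(ii) The plane search never increases $f$. Once all blocks are finished, the choice $\alpha_x=\alpha_s=1/2$ multiplies every $x_i$ and $s_i$ by at least $4/9$. It multiplies the gap by $(1+\sigma)/2\le0.502$. The plane search does at least as well, so

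$$\Delta f\le(n+\nu)\ln0.502+2n\ln\tfrac94\le-\nu/2 .$$

Since $n\ln(1/\zeta)\le\nu$, inequality (3) shows that $\lceil2+2\ln(1/\varepsilon)\rceil$ further iterations suffice. $\square$

The two extreme values of $k$ give the results announced in the introduction.

- For $k+1=80B^2$ we have $\zeta=1$ and $n=80B^3$, and the start is central. Equal steps need at least $\frac13(n/80)^{1/3}$ iterations, for arbitrary $\sigma\in[0,1]$ and $\alpha\in[0,2]$.
- For $k=1$ the primal feasible region is a cube, $n=2B$ and $\zeta=1/(10n^2)$. For $\nu\ge4000n^3$, all equal step sizes need at least $n/6$ iterations, while the ratio test needs $O(\ln n+\ln(1/\varepsilon))$. The plane search achieves the same bound for $\nu\ge15000n^4$.

*Remark:* The lower bounds concern the direction (1), and they do not cover higher-order correctors. Two questions remain open. The first is whether $n^{1/3}$ can be replaced by $\sqrt n$ for central starts in Theorem 3. The second is whether, for a fixed number of equations, different step sizes always allow a bound that is polynomial in $\ln n$ and $\ln(1/\varepsilon)$.
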